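# Efficient Exploration via the Positive Bias of Tabular Lower Bound Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-imitation learning adds to Q-learning a loss that acts only on targets above the current estimate. In stochastic environments this loss biases the values upward, which is usually treated as a defect. We show that the bias can replace an exploration bonus. In finite MDPs with bounded returns, greedy Q-learning with optimistic initial values, a self-imitation loss, and step sizes tuned to the number $K$ of episodes has regret $\tilde O(\sqrt K)$, with polynomial dependence on size and horizon. Without the loss, replay-free $\epsilon$-greedy $n$-step Q-learning has worst-case regret $\Omega(K^{2/3})$ on MDPs with $O(\log^2K)$ states. This holds for every $n$, every preset exploration schedule, and every nonnegative initial value and preset step-size schedule shared by the state-action pairs. More generally, for greedy one-step learners with shared tuning and monotone updates, we determine up to logarithmic factors the best rate in $K$ attainable with each nonnegative convex bias term. The rate depends on how much variance a target can have while producing little bias.

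## 1 Introduction

Value-based reinforcement learning has to guard against underestimation. If a good action is unlucky in its first trials, a greedy agent stops choosing it and never corrects the error. Provably efficient versions of Q-learning prevent this by adding a bonus to each target [4, 12], or by maximizing over an ensemble of randomized estimates [7, 8].

Self-imitation learning (SIL) [2] uses neither device. It treats observed returns as lower bounds on the optimal value [3] and gives extra weight to those that exceed the current estimate. Oh et al. [2] reported that this improves exploration. Tang [1] extended SIL to bootstrapped $n$-step bounds, related its fixed point to that of uncorrected $n$-step Q-learning, and found its positive bias to be the more reliable of the two in experiments. That paper ends by asking which biases help policy optimization and how to use them.

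The operator analyzed in [1] applies its threshold to an *expected* return, whereas the algorithm applies it to a *sampled* return. The difference is the double-sample bias: lucky outcomes count for more than unlucky ones. Later analyses bound this bias as an error term [5, 6].

The double-sample bias, however, is produced by the same noise that causes underestimation. We show that with suitable step sizes the first effect compensates for the second.

**Main idea.** We answer the question of [1] for tabular learning, with regret as the criterion.

- **Exploration.** In Section 3, we prove a $\tilde O(\sqrt K)$ regret bound for greedy lower bound Q-learning with optimistic initial values and tuned step sizes. A prioritized variant improves by a factor $\sqrt H$ on the best bounds we know for model-free learning without explicit bonuses, where $H$ is the horizon.
- **Necessity.** In Section 4.1, we show that no shared, preset tuning of replay-free $\epsilon$-greedy $n$-step Q-learning beats $K^{2/3}$ once the horizon is of order $\log^2K$.
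- **Trade-off.** In Section 4.2, we find the best rate in $K$ for each nonnegative convex bias term, among greedy one-step learners with shared tuning and monotone updates. The threshold used by SIL gives exponent $1/2$, and its $p$-th power gives $(2p-1)/(3p-1)$.

## 2 Background

Consider a finite Markov decision process (MDP) with $m$ state-action pairs. Action $a$ in state $x$ produces a random reward $r\ge0$ and a next state $x'$, which may be the terminal state $\bot$. All values at $\bot$ are zero. After termination, a new episode starts from an arbitrary state. We scale rewards so that the discounted return of every trajectory, from any state, is at most $1$.

The horizon $H\ge1$ has one of two meanings:

- **Discounted:** the discount factor is $\gamma=1-1/H$.
- **Finite-horizon:** $\gamma=1$, and every trajectory terminates within $H$ steps.

Let $Q^*$ and $V^*$ be the optimal value functions, and write $[s]_+=\max(s,0)$.

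### 2.1 Regret

The learner runs for at most $T$ steps and at most $K$ episodes. In the finite-horizon case we take $T=HK$. Its regret is the sum over all steps
$$
R=\sum_k\big(V^*(x_k)-Q^*(x_k,a_k)\big).
$$
In the finite-horizon case, $\mathbb ER$ is the usual expected loss of return over $K$ episodes. We call $\bar K=K+(1-\gamma)T$ the effective number of episodes. In both cases $T\le H\bar K$. For a failure probability $\nu\in(0,1)$, put $\iota=\log(3mT/\nu)$.

Much of the literature uses $S$ states and $A$ actions at each of $H$ stages, with rewards in $[0,1]$. To convert our bounds to that scale, set $m=HSA$ and multiply by $H$.

### 2.2 Self-imitation learning

Given a transition $(x,a,r,x')$, the one-step target is
$$
y=\min\{1,\ r+\gamma\max_{b}Q(x',b)\}.
$$
Generalized SIL [1] combines the temporal difference (TD) loss with a lower bound loss,
$$
\tfrac12\big(y-Q(x,a)\big)^2+\tfrac\eta2\big[\hat L-Q(x,a)\big]_+^2, \tag{1}
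$$
where $\hat L$ is a sampled $n$-step return from $(x,a)$. Even for $n=1$ and $Q=Q^*$, the second term has a nonzero expected gradient whenever the target is random.

## 3 Exploration with Lower Bound Q-learning

### 3.1 Generalized bias terms

A *bias term* is a convex, $1$-Lipschitz function $\psi:\mathbb R\to[0,\infty)$ with $\psi(0)=0$. At the $t$-th visit to $(x,a)$, the learner applies
$$
Q(x,a)\leftarrow Q(x,a)+\alpha_t\big(y-Q(x,a)\big)+\beta_t\,\psi\big(\hat L-Q(x,a)\big). \tag{2}
$$
For $\psi(\delta)=[\delta]_+$, this is a gradient step on (1) with weight $\eta=\beta_t/\alpha_t$. Only the values of $\psi$ on $[-1,1]$ affect the algorithm.

By default $\hat L=y$. When $\psi$ is nondecreasing, we also allow any $\hat L\in[y,1]$, chosen in any way. An example is the maximum of $y$ and some stored $n$-step returns from $(x,a)$, capped at $1$.

The following quantity measures how much noise can go unnoticed by the bias term.

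**Definition 1.** The *hidden variance* of $\psi$ at level $u>0$ is
$$
v(u)=\max\big\{\mathbb E\xi^2:\ |\xi|\le1,\ \mathbb E\xi=0,\ \mathbb E\psi(\xi)\le u\big\}.
$$

The maximum exists by weak compactness.

**Lemma 1.** We have $\min(u,1)\le v(u)\le1$. Every centered $\xi\in[-1,1]$ satisfies
$$
\mathbb E\xi^2\le v(u)\max\{1,\ \mathbb E\psi(\xi)/u\}. \tag{3}
$$
Moreover, $v$ is nondecreasing and $v(u)/u$ is nonincreasing, so $v$ is continuous.

*Proof.* For the first claim, let $\xi$ be a random sign with probability $\min(u,1)$, and zero otherwise. For (3), suppose $\mathbb E\psi(\xi)>u$. Keep $\xi$ with probability $u/\mathbb E\psi(\xi)$ and replace it by zero otherwise. The resulting variable is feasible in Definition 1. The monotonicity claims follow from the definition and (3). ∎

For SIL, $\mathbb E\xi^2\le\mathbb E|\xi|=2\mathbb E[\xi]_+$, and hence $v(u)\le2u$. Up to a factor of two, this is the smallest hidden variance that any bias term can have.

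### 3.2 Regret of self-imitation learning

Both algorithms in this section start from $Q\equiv1$, always act greedily, and use the step sizes
$$
\alpha_t=\frac1{\lambda+t/(H+1)},\qquad \beta_t=\frac{\lambda}{2H}\,\alpha_t^2 . \tag{4}
$$
The first is a delayed version of the schedule of Jin et al. [4]. The second is proportional to the square of the first, as is the variance that one TD step adds to the estimate.

**Theorem 1** (proof in Appendix A). Let $\psi$ be any bias term, let $u\in(0,1]$, and set $\lambda=5\iota H^2v(u)/u^2$. In every discounted or finite-horizon MDP of Section 2, with probability at least $1-\nu$, update (2) has regret
$$
R=O\!\left(u\bar K+\iota^2mH^2\,\frac{v(u)}{u^2}\right).
$$
The implied constant is absolute.

For $\psi=[\cdot]_+$, the choice $u=\iota H\sqrt{m/\bar K}$ gives $R=O(\iota H\sqrt{m\bar K})$, provided $u\le1$. With $\hat L=y$, the algorithm is ordinary Q-learning with a slightly larger step size on positive TD errors. The two step sizes differ by a factor of at most $1+1/(2H)$.

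**Prioritized experience replay.** The deterministic actor-critic of [1, Appendix D] samples only tuples with $\hat L>Q$, and uses the unsquared loss $[\hat L-Q]_+$. The gradient of that loss has the same size for all such tuples. We model this by keeping one tuple per pair.

Divide the visits to each pair into blocks of length $\lceil\lambda\rceil$. Let $\hat L$ be the largest target $y$ in the previous block, with $\hat L=1$ during the first block. Follow each TD step with a proximal step on the unsquared loss:
$$
Q'=Q(x,a)+\alpha_t\big(y-Q(x,a)\big),\qquad Q(x,a)\leftarrow Q'+\min\{\beta_t,\ [\hat L-Q']_+\}. \tag{5}
$$
This requires two more numbers per pair.

**Theorem 2** (proof in Appendix B). Let $u\in(0,1/4]$ and $\lambda=\iota H/u$. In every discounted or finite-horizon MDP of Section 2, with probability at least $1-\nu$, update (5) has regret
$$
R=O\big(u\bar K+\iota^2mH/u\big).
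$$

On the usual finite-horizon scale, optimizing $u$ and taking $\nu=1/T$ gives expected regret
$$
\tilde O\big(\sqrt{H^5SAK}\big)\ \text{ for (2) with }\psi=[\cdot]_+,\qquad \tilde O\big(\sqrt{H^4SAK}\big)\ \text{ for (5)}.
$$
These bounds hold for every $K$, since they are trivial when the optimizing $u$ is outside its allowed range.

## 4 Trade-offs with Positive Bias

Let $\mathcal M_H$ be the class of finite-horizon MDPs with horizon $H$, at most $H$ nonterminal states, and at most two actions per state.

In this section all pairs share one initial value $q$ and one deterministic step-size schedule, indexed by the visit count. Ties are broken in a fixed order. The tuning may depend arbitrarily on $K$ and $H$, but not on the MDP.

### 4.1 Learning without the lower bound loss

By *plain $n$-step Q-learning* we mean the following rule. Each visit causes one update, with step size $\alpha_t\in[0,1]$, toward the uncorrected $n$-step return. That return bootstraps from $\max_bQ(\cdot,b)$ as it stood at the start of the episode, and may optionally be capped at $1$. At each step of episode $k$, the action is uniformly random with a preset probability $\epsilon_k$, and greedy otherwise.

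**Theorem 3** (proof in Appendix C). Let $K$ be sufficiently large and $H\ge5\log^2K$. For every $n\in\{1,2,\dots,\infty\}$, every $q\ge0$, and all schedules $(\alpha_t)$ and $(\epsilon_k)$, plain $n$-step Q-learning satisfies
$$
\sup_{\mathcal M_H}\mathbb ER\ge K^{2/3}/400 .
$$

In particular, a bound $C(H)\sqrt K$ for such learners, valid on $\mathcal M_H$ for all $K$, requires $C(H)\ge e^{\Omega(\sqrt H)}$. Theorem 1 replaces this factor by a polynomial, up to logarithms.

The obstruction comes from two conflicting demands on the initial value. It must be remembered long enough to protect an unlucky action. It must also be forgotten quickly, or bootstrapping keeps long, unrewarding paths attractive. The lower bound loss removes the conflict, because fresh noise keeps renewing its bias after the initial value is gone.

### 4.2 The best rate for each bias term

Call a schedule *admissible* if $\alpha_t,\beta_t\ge0$, $\alpha_t+\beta_t\le1$, and $\delta\mapsto\alpha_t\delta/2+\beta_t\psi(\delta)$ is nondecreasing on $[-1,1]$. The last condition says that the bias term cancels at most half the slope of the TD step. It is automatic for nondecreasing $\psi$. The schedule in Theorem 1 is admissible.

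By Lemma 1, the equation $u^3K=v(u)$ has a unique solution $u_K$, which lies in $[K^{-1/2},K^{-1/3}]$. Define
$$
\rho_\psi(K)=Ku_K=v(u_K)/u_K^2 .
$$
Theorem 1 with $u=u_K$ gives expected regret $\tilde O(mH^2\rho_\psi(K))$ in finite-horizon MDPs. This dependence on $K$ cannot be improved, apart from logarithms.

**Theorem 4** (proof in Appendix D). For every bias term $\psi$ there are constants $c_\psi,C_\psi>0$ such that the following holds for all sufficiently large $K$ and all $H\ge C_\psi\log^4K$. For every $q\in[0,1]$ and every admissible schedule, the greedy learner (2) with $\hat L=y$ satisfies
$$
\sup_{\mathcal M_H}\mathbb ER\ge c_\psi\,\frac{\rho_\psi(K)}{\log^4K}.
$$

For $H=\lceil C_\psi\log^4K\rceil$, the best worst-case regret of these learners therefore equals $\rho_\psi(K)$ up to logarithmic factors. Some special cases follow.

| Bias term on $[-1,1]$ | Order of $v(u)$ as $u\to0$ | Order of $\rho_\psi(K)$ |
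|---|---|---|
| $[\delta]_+$ (SIL) | $u$ | $K^{1/2}$ |
| $\delta^2/2$ | $u$ | $K^{1/2}$ |
| $[\delta]_+^p/p$, with $p>1$ | $u^{1/p}$ | $K^{(2p-1)/(3p-1)}$ |
| $[\delta-s]_+$, with fixed margin $s>0$ | $1$ | $K^{2/3}$ |
| $0$ | $1$ | $K^{2/3}$ |

The second row is immediate from Definition 1. The other rows have nondecreasing $\psi$. For these, Jensen's inequality and $\mathbb E[\xi]_+\ge\mathbb E\xi^2/2$ give $\psi(v(u)/2)\le u$. Conversely, for $s\in(0,1]$, the centered law on $\{-1,s\}$ has variance $s$ and $\mathbb E\psi(\xi)\le\psi(s)$.

This two-point law explains the table. An action that usually succeeds and occasionally fails badly produces only small positive TD errors. A one-sided loss must react to those errors at first order. Flattening the threshold to a power $p>1$, or adding a fixed margin, worsens the exponent.

## 5 Further Discussions on Related Work

**Asymmetric updates.** Unequal step sizes for positive and negative errors appear in risk-sensitive learning [15], in hysteretic Q-learning for teams [14], and in models of animal choice, where they can improve performance in two-armed bandits [16]. Recent work bounds the errors caused by sampled hinge and expectile losses [5, 6]. We know of no earlier regret bound in general MDPs in which this asymmetry replaces the bonus.

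**Exploration without confidence bonuses.** Even-Dar and Mansour [11] proved that sufficiently optimistic initial values let greedy Q-learning reach a near-optimal policy. Theorem 3 limits the regret rate of that approach. Learning-rate randomization [7, 8] attains $\tilde O(\sqrt{H^5SAK})$ using ensembles. Theorem 1 matches this with one deterministic table, and Theorem 2 improves it by $\sqrt H$. The latter bound equals the leading term for Q-learning with Bernstein bonuses [4], without the lower-order term.

We do not reach the minimax rate $\sqrt{H^3SAK}$. It is attained for large $K$ by variance reduction with bonuses [12], and without bonuses by an ensemble method that plans from stored transitions [9].

**Proof techniques.** Our regret summation adapts [4, 13]. The idea of tolerating a controlled underestimate, and the quadratic correction in Appendix B, come from the quasi-optimism analysis of Lee and Oh [10]. Their algorithm is model-based and uses a bonus proportional to the inverse count. Update (5) acts like such a bonus only while a remembered target supports a higher value. Lemma 2 is the classical Lundberg–Kingman bound [17]. The slowness of bootstrapping under small step sizes is also well known [4, 18].

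## 6 Conclusion

In tabular learning with optimistic initial values, the double-sample bias of self-imitation suffices for $\tilde O(\sqrt K)$ regret. Among the learners of Section 4.2, the hidden variance determines how useful a bias term is.

The upper bounds need the length of the run in advance. They allow multi-step lower bounds only when these are combined with the one-step target by a maximum, and they show no additional gain from $n>1$. The lower bounds are sharp only in $K$. They do not cover replay, softmax exploration, or stage-dependent tuning. Whether the same mechanism works with function approximation remains open.

## References

[1] Y. Tang. Self-imitation learning via generalized lower bound Q-learning. NeurIPS, 2020.

[2] J. Oh, Y. Guo, S. Singh, H. Lee. Self-imitation learning. ICML, 2018.

[3] F. S. He, Y. Liu, A. G. Schwing, J. Peng. Learning to play in a day: faster deep reinforcement learning by optimality tightening. ICLR, 2017.

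[4] C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.

[5] A. A. Abraham, L. X. Shi, C. Finn. Long-horizon Q-learning: accurate value learning via n-step inequalities. arXiv:2605.05812, 2026.

[6] A. Ghanem, M. Ghogho. Upper-expectile multi-step Q-learning for off-policy reinforcement learning. arXiv:2608.02034, 2026.

[7] D. Tiapkin et al. Model-free posterior sampling via learning rate randomization. NeurIPS, 2023.

[8] H. Wang, X. Xu, Y. Chi. Provably efficient and agile randomized Q-learning. arXiv preprint, 2025.

[9] A. Cassel, A. Rosenberg. Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.

[10] H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.

[11] E. Even-Dar, Y. Mansour. Convergence of optimistic and incremental Q-learning. NIPS, 2001.

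[12] Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.

[13] C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. ICML, 2020.

[14] L. Matignon, G. J. Laurent, N. Le Fort-Piat. Hysteretic Q-learning: an algorithm for decentralized reinforcement learning in cooperative multi-agent teams. IROS, 2007.

[15] O. Mihatsch, R. Neuneier. Risk-sensitive reinforcement learning. Machine Learning, 2002.

[16] R. D. Cazé, M. A. A. van der Meer. Adaptive properties of differential learning rates for positive and negative outcomes. Biological Cybernetics, 2013.

[17] J. F. C. Kingman. A martingale inequality in the theory of queues. Proc. Cambridge Philos. Soc., 1964.

[18] C. Szepesvári. The asymptotic convergence-rate of Q-learning. NIPS, 1997.

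[19] L. Le Cam. An approximation theorem for the Poisson binomial distribution. Pacific J. Math., 1960.

## A Proof of Theorem 1

For each pair, draw in advance an i.i.d. sequence of outcomes $(r_t,x'_t)$, and use the $t$-th outcome at the $t$-th visit. Put
$$
Y_t=r_t+\gamma V^*(x_t')\in[0,1],\qquad \xi_t=Y_t-Q^*(x,a).
$$
The $\xi_t$ are i.i.d. and centered. All concentration events in Appendices A and B concern only these sequences.

Throughout the appendices, write
$$
P_{i,t}=\prod_{j=i+1}^t(1-\alpha_j),\qquad f_t(\delta)=\alpha_t\delta+\beta_t\psi(\delta).
$$
Let $V_k(x)=\max_aQ(x,a)$ just before step $k$. Let $h(x)=H$ in the discounted case, and let $h(x)$ be the largest possible number of remaining steps in the finite-horizon case. With $h(\bot)=0$, every possible transition satisfies $\gamma h(x')\le h(x)-1$.

**Lemma 2.** Let $Z_1,Z_2,\dots$ be independent with $\mathbb Ee^{\theta Z_t}\le1$ for some $\theta>0$. Suppose $W_0=0$ and $0\le W_t\le[W_{t-1}+Z_t]_+$. Then $\max_{t\le T}W_t\le\iota/\theta$ with probability at least $1-Te^{-\iota}$.

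*Proof.* By induction, $W_t\le\max_{s\le t}[Z_s+\dots+Z_t]_+$. For fixed $s$, the process $\exp(\theta\sum_{i=s}^tZ_i)$ is a nonnegative supermartingale started at $1$. It ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. Take a union bound over $s$. ∎

**Lemma 3.** Use the step sizes (4) with $\lambda\ge H$. Consider a greedy learner whose values stay in $[0,1]$, and whose $t$-th update of a pair is the TD step plus a number in $[0,\beta_t]$. Let $c\in[0,2]$. Outside an event of probability $\nu/3$, if $V_k\ge V^*-c$ at all times, then
$$
R=O\big(c\bar K+m\lambda\iota+\sqrt{mT\iota}\big).
$$

*Proof.* Set $\alpha_0=1/\lambda$. The numbers $s_i=(1+1/H)/\alpha_i$ satisfy $s_i=1+(1-\alpha_{i+1})s_{i+1}$. Hence $\sum_{t\ge i}P_{i,t}\le s_i$. Together with (4), this gives
$$
\sum_{t\ge0}P_{0,t}\le2\lambda,\quad \sum_{t\ge i}\alpha_iP_{i,t}\le1+\frac1H,\quad \sum_{t=1}^T\alpha_t\le2H\iota,\quad \sum_{t=1}^T\frac{\beta_t}{\alpha_t}\le\lambda\iota. \tag{6}
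$$
Let $w_{i,N}=\sum_{t=i}^{N-1}\alpha_iP_{i,t}\le2$. By Hoeffding's inequality, outside an event of probability $mTe^{-\iota}=\nu/3$, we have $\sum_{i<N}w_{i,N}\xi_i\le\sqrt{2N\iota}$ for all pairs and all $N\le T$.

Define $e_k(x)=V_k(x)-V^*(x)+c\ge0$ for $x\ne\bot$, and $e_k(\bot)=0$. Let $x_k'$ be the successor at step $k$, and put $d_k=c(1-\gamma\mathbf 1\{x_k'\ne\bot\})$. Then $d_k\ge0$ and $\sum_kd_k\le c\bar K$.

Fix a pair, and let $E_t$ be the value of $Q(x,a)-Q^*(x,a)+c$ after $t$ updates. We have $E_0\le3$. If the $t$-th visit occurs at step $k$, then
$$
E_t\le(1-\alpha_t)E_{t-1}+\alpha_t\big(\xi_t+\gamma e_k(x_k')+d_k+\beta_t/\alpha_t\big).
$$
Greediness gives $E_{t-1}=g_k+e_k(x_k)$, where $g_k=V^*(x_k)-Q^*(x_k,a_k)$. Unroll the recursion and sum over the $N$ steps that visit this pair. By (6),
$$
\sum_k\big(g_k+e_k(x_k)\big)\le6\lambda+2\lambda\iota+\sqrt{2N\iota}+2\sum_kd_k+\Big(1+\frac1H\Big)\gamma\sum_ke_k(x_k'). \tag{7}
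$$

Let $\omega\equiv1$ in the discounted case, and $\omega(x)=(1+1/H)^{H-h(x)}$ in the finite-horizon case. Then $1\le\omega\le3$, and $(1+1/H)\gamma\,\omega(x)\le\omega(x')$ along transitions. Multiply (7) by $\omega(x)$ and sum over pairs. Cauchy–Schwarz gives
$$
R+\sum_k\omega(x_k)e_k(x_k)\le O\big(c\bar K+m\lambda\iota+\sqrt{mT\iota}\big)+\sum_k\omega(x_k')e_k(x_k').
$$
If $x'_k\ne\bot$ and $k$ is not the last step, then $x_k'=x_{k+1}$. In that case $e_k(x_{k+1})$ exceeds $e_{k+1}(x_{k+1})$ by at most the TD step size used at step $k$. The sum on the right therefore exceeds the sum on the left by at most $9+6mH\iota=O(m\lambda\iota)$. ∎

We now prove the theorem. Lemma 1 gives $\lambda\ge5\iota H^2/u$. Thus $\alpha_t\le1/5$ and $\beta_t\le\alpha_t/2$, so the slopes of $f_t$ lie in $[\alpha_t/2,3\alpha_t/2]$. The map
$$
F_t(q,y)=q+f_t(y-q)
$$
is nondecreasing in both arguments, commutes with common shifts, and takes a value between $q$ and $y$.

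If $\psi$ is nondecreasing and $\hat L\in[y,1]$, the updated value lies between $F_t(q,y)$ and $q+(\alpha_t+\beta_t)(1-q)$. In all cases, the values stay in $[0,1]$.

**A single pair.** Put $\bar u=u/H$. Define $X_0=1$ and $X_t=F_t(X_{t-1},Y_t)$. The deficit $D_t=Q^*(x,a)-X_t$ satisfies
$$
D_t=D_{t-1}-f_t(\xi_t+D_{t-1}).
$$
The right side is nondecreasing and $1$-Lipschitz in $D_{t-1}$. Also, $f_t(\xi+\bar u)\ge f_t(\xi)+\alpha_t\bar u/2$. Hence $W_t=[D_t-\bar u]_+$ satisfies the recursion of Lemma 2 with
$$
Z_t=-f_t(\xi_t)-\alpha_t\bar u/2.
$$

Take $\theta=\iota/\bar u$. Then $\theta|f_t(\xi_t)|\le3\theta/(2\lambda)\le1$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$
\mathbb Ee^{-\theta f_t(\xi_t)}\le1-\theta\beta_t\mathbb E\psi(\xi_t)+\tfrac94\theta^2\alpha_t^2\,\mathbb E\xi_t^2 .
$$
By (3), the choice of $\lambda$, and $\lambda\alpha_t\le1$,
$$
\tfrac94\theta\alpha_t\mathbb E\xi_t^2\le\tfrac9{20}\lambda\alpha_t\,\frac{u+\mathbb E\psi(\xi_t)}H\le\frac{\bar u}2+\frac{\beta_t}{\alpha_t}\mathbb E\psi(\xi_t).
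$$
It follows that $\mathbb Ee^{-\theta f_t(\xi_t)}\le1+\theta\alpha_t\bar u/2$, and so $\mathbb Ee^{\theta Z_t}\le1$. By Lemma 2, with probability at least $1-\nu/3$,
$$
X_t\ge Q^*(x,a)-2\bar u\quad\text{for all pairs and all }t\le T. \tag{8}
$$

**The whole table.** Put $c_x=2\bar u(h(x)-1)$. On the event (8), we show by induction over steps that every pair updated $t$ times satisfies $Q(x,a)\ge X_t-c_x$. This holds initially.

The induction hypothesis and (8) give $V_k\ge V^*-2\bar uh$. The next target therefore satisfies $y\ge Y_t-c_x$. The updated value is at least
$$
F_t(X_{t-1}-c_x,\ Y_t-c_x)=X_t-c_x,
$$
which completes the induction.

In particular, $V_k\ge V^*-2u$ at all times. Apply Lemma 3 with $c=2u$, and use $\sqrt{mT\iota}\le u\bar K+mH\iota/u$. ∎

## B Proof of Theorem 2

Keep the notation of Appendix A. Now $\bar u=u/H=\iota/\lambda$. Update (5) keeps the values in $[0,1]$, and adds a number in $[0,\beta_t]$ to the TD step.

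Define $G(s)=(1-4u)s+2us^2$. On $[0,1]$ this function is convex, nondecreasing and $1$-Lipschitz. It satisfies $G(0)=0$ and $s-2u\le G(s)\le s$. Consequently,
$$
G(Y_t)\le r_t+\gamma G(V^*(x'_t)). \tag{9}
$$
Fix a pair and let $\sigma^2=\operatorname{Var}Y_t$. Then
$$
\mu:=\mathbb EG(Y_t)=G(Q^*(x,a))+2u\sigma^2,\qquad \operatorname{Var}G(Y_t)\le\sigma^2 .
$$

Since $G(Y_t)\in[0,1]$, we have $\mathbb P(G(Y_t)\ge\mu-\bar u)\ge\bar u$. A block contains no such sample with probability at most $e^{-\lambda\bar u}=e^{-\iota}$. Thus, with probability at least $1-\nu/3$, every complete block among the first $T$ samples of every pair contains one.

Define $X_0=1$ and
$$
X_t=\min\big\{(1-\alpha_t)X_{t-1}+\alpha_tG(Y_t)+\beta_t,\ \ \mu-\bar u\big\}.
$$
Then $W_t=[\mu-\bar u-X_t]_+$ satisfies the recursion of Lemma 2 with
$$
Z_t=-\alpha_t(G(Y_t)-\mu)-\beta_t.
$$
Take $\theta=\lambda/(1+2H\sigma^2)$. We have $\theta\alpha_t\le1$ and $\theta\alpha_t^2\sigma^2\le\beta_t$. Therefore
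$$
\mathbb Ee^{\theta Z_t}\le\exp(\theta^2\alpha_t^2\sigma^2-\theta\beta_t)\le1.
$$
Since $\iota/\theta=\bar u+2u\sigma^2$, Lemma 2 shows that, with probability at least $1-\nu/3$,
$$
X_t\ge G(Q^*(x,a))-2\bar u\quad\text{for all pairs and all }t\le T.
$$

On these two events, we again prove $Q(x,a)\ge X_t-c_x$ by induction over steps. The hypothesis gives $V_k\ge G(V^*)-2\bar uh$. By (9), every target so far satisfies $y\ge G(Y_t)-c_x$. The remembered target hence satisfies $\hat L\ge\mu-\bar u-c_x$, and this also holds during the first block. The updated value is at least $\min\{Q'+\beta_t,\hat L\}\ge X_t-c_x$.

Thus $V_k\ge V^*-4u$ at all times. Lemma 3 and the bound $\sqrt{mT\iota}\le u\bar K+mH\iota/u$ finish the proof. ∎

## C Proof of Theorem 3

A *bandit* is an MDP with one state and two actions $a,a'$, both of which end the episode. Action $a$ has i.i.d. rewards $Y_t$ with mean $\mu$, and $a'$ pays a constant. Let $X_t$ be the estimate of $a$ after $t$ updates. It is a function of $Y_1,\dots,Y_t$. A *corridor* is a deterministic path of states with one action each.

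For the learners of both Theorems 3 and 4, an update is nondecreasing in the old estimate and in the target, and its result lies between them. This gives two observations.

**(O1)** If $a'$ pays $\mu-\Delta\le q$, its estimate never falls below $\mu-\Delta$. Whenever $X_t<\mu-\Delta$, the $(t+1)$-st play of $a$ can only be an exploratory move.

**(O2)** Take a bandit in which $a$ pays a constant $c$. Modify it so that $a$ enters a corridor, and suppose the first $M$ targets of $a$ are at least $c$. Couple the two runs by using the same exploration coins at the first state. If $a$ is played at least $M$ times in the bandit, it is also played at least $M$ times in the modified MDP.

To see (O2), suppose both runs have played $a$ exactly $t<M$ times at the start of some episode. Their estimates of $a'$ agree, and the estimate of $a$ is at least as large in the modified run. If the bandit run plays $a$, so does the modified run. The bandit's count therefore cannot overtake the modified count before the latter reaches $M$.

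Now let $\bar R=\sup_{\mathcal M_H}\mathbb ER$, $M=\lceil K^{2/3}\rceil$, and $D=\lceil\log_2(2K)\rceil$. We may assume $\bar R\le M/200$. The bandit with constant rewards $0$ and $1$ gives $\sum_k\epsilon_k\le2\bar R$.

**The initial value exceeds $3/4$.** Suppose $q\le3/4$. Take a chain of $D$ states. In each, the action favored by tie-breaking terminates with reward $q$. The other action advances with reward zero, except in the last state, where it terminates with reward $1$.

Until that reward is found, every target equals $q$ and the table does not change. Each episode then succeeds with probability at most $2^{-D}$. With probability at least $1/2$ no episode succeeds. This gives $\bar R\ge K/8$, a contradiction.

**The lookahead is less than $D$.** Suppose $n\ge D$. Take a chain of $D$ states with one correct action at each state, chosen independently and uniformly. A wrong action terminates with reward zero, and completing the chain pays $1$.

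Consider also the version in which completion pays zero. There all targets are zero, so the visits to state $j$ and the actions chosen there do not depend on which action is correct at $j$. The expected number of completions is therefore $K2^{-D}\le1/2$. The two versions agree until the first completion. Some choice of correct actions thus has expected regret at least $K/2$, a contradiction.

**The initial value is forgotten.** We claim that $qP_{0,M}<1/K$. Suppose otherwise, and let $t_0$ be the last $t\le M$ with $qP_{0,t}\ge3/4$. Then
$$
\sum_{t_0<t\le M}\alpha_t\le1+\log K.
$$
Put $J=\lceil3(1+\log K)\rceil$. Let $a$ enter a corridor with zero rewards, so that the episode lasts $n(J+1)\le H$ steps. Let $a'$ terminate with reward $1/4$.

Write $X_t^j$ for the estimate at distance $jn$ from termination after $t$ traversals, with $X_t^0=0$. Targets are nonnegative, so $X_t^j\ge qP_{0,t}\ge3/4$ for $j\ge1$ and $t\le t_0$.

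For $t_0\le t\le M$, let $N_t$ be a sum of independent Bernoulli$(\alpha_i)$ variables over $t_0<i\le t$. The recursion
$$
X_t^j\ge(1-\alpha_t)X^j_{t-1}+\alpha_t\min\{1,X^{j-1}_{t-1}\}
$$
gives $X_t^j\ge\frac34\mathbb P(N_t<j)$ by induction. Markov's inequality gives $\mathbb P(N_t<J)\ge2/3$. Hence $X_t^J\ge1/2$ for all $t\le M$, and the first $M$ targets of $a$ are at least $1/2$.

In the bandit where $a$ pays $1/2$ and $a'$ pays $1/4$, Markov's inequality shows that $a$ is played at least $K-8\bar R\ge M$ times with probability at least $1/2$. By (O2), the corridor MDP has expected regret at least $M/8$. This contradiction proves the claim.

**Noise traps the learner.** Let $a$ have Bernoulli$(1/2)$ rewards. Let $a'$ pay $1/2-\Delta$, where $\Delta=1/(10\sqrt M)$. For $M<t\le2M$,
$$
X_t-\tfrac12\le\frac1K+\frac12\sum_{i=1}^t\alpha_iP_{i,t}\,(2Y_i-1).
$$
The weights $\alpha_iP_{i,t}$ sum to $1-P_{0,t}\ge1-2/K$, so their Euclidean norm is at least $1/(2\sqrt M)$.

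A weighted sum of independent signs has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, it is at most minus half its standard deviation with probability at least $3/32$. For large $K$, it follows that
$$
\mathbb P(X_t<1/2-\Delta)\ge3/32.
$$
With probability at least $1/16$, this inequality on $X_t$ therefore holds for at least $M/32$ indices $t\in(M,2M]$.

The number of exploratory episodes is independent of $(Y_t)$ and has mean at most $M/100$. It is less than $M/32$ with probability at least $1/2$. On both events, (O1) implies that $a$ is played at most $2M$ times. Hence, for large $K$,
$$
\bar R\ge\frac{\Delta(K-2M)}{32}\ge\frac{K^{2/3}}{400}.\qquad∎
$$

## D Proof of Theorem 4

Write $u=u_K$, $v=v(u)$, $\rho=uK=v/u^2$, $M=\lceil\rho\rceil$, and $\ell=\log K$. Let $\bar R=\sup_{\mathcal M_H}\mathbb ER$. We may assume $\bar R\le\rho\le K^{2/3}$. Throughout, $K$ is sufficiently large in terms of $\psi$.

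The learner is greedy. By (O1), in any bandit where $a'$ pays $\mu-\Delta\in[0,q]$ with $\Delta>0$,
$$
\bar R\ge\tfrac12K\Delta\;\mathbb P(X_t<\mu-\Delta)\qquad\text{for all }t\le M. \tag{10}
$$

**Step 1: the initial value is large and the TD steps are small.** Let the action favored by tie-breaking pay $(1+q)/2$, and let the other pay $1$. The second action is never tried. Therefore $q\ge1-2K^{-1/3}$.

Suppose $\alpha_t>K^{-1/10}$ for some $t\le M$. Let $a$ pay $0$ with probability $\alpha_t/8$ and $1$ otherwise, and take $\Delta=\alpha_t/8$. Then $\mu-\Delta=1-\alpha_t/4\le q$.

Admissibility gives $f_t(\delta)\le\alpha_t\delta/2$ for $\delta\le0$. So $Y_t=0$ implies $X_t\le1-\alpha_t/2$. By (10), $\bar R\ge K^{4/5}/128$, a contradiction. Thus $\alpha_t\le K^{-1/10}$ for all $t\le M$.

Partition $\{1,\dots,M\}$, from left to right, into *windows* with $\sum\alpha_i\in[\ell,\ell+1]$ and a remainder with $\sum\alpha_i<\ell$. Call a window *weak* if $\sum\beta_i\le10^{-3}$ on it. If $\psi$ vanishes on $[-1,1]$, set all $\beta_i=0$, which does not change the learner.

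**Step 2: a weak window causes underestimation.** Suppose $\{s+1,\dots,t\}$ is a weak window. Let the $\xi_i$ be i.i.d. copies of a maximizer in Definition 1. Give $a$ the rewards $Y_i=(1+\xi_i)/2$. Convexity gives $\mathbb E\psi(\xi_i/2)\le u$.

For $s\le j\le t$, decompose
$$
X_j-\tfrac12=P_{s,j}\big(X_s-\tfrac12\big)+Z_j+B_j,
$$
where
$$
Z_j=\tfrac12\sum_{i=s+1}^j\alpha_iP_{i,j}\xi_i,\qquad B_j=\sum_{i=s+1}^j\beta_iP_{i,j}\,\psi(Y_i-X_{i-1})\ge0 .
$$
Put $z=\mathbb E|Z_t|$ and $b=\mathbb EB_t$. We have $P_{s,t}\le1/K\le u$ and $P_{j,t}B_j\le B_t$. Also, $P_{j,t}Z_j$ is a conditional expectation of $Z_t$. Hence
$$
P_{j,t}\,\mathbb E\big|X_j-\tfrac12\big|\le u+z+b.
$$
The Lipschitz property gives $\mathbb E\psi(Y_i-X_{i-1})\le u+\mathbb E|X_{i-1}-\frac12|$. Since $P_{i,t}\le2P_{i-1,t}$, we obtain $b\le10^{-3}(3u+2z+2b)$. Therefore
$$
b\le0.004\,(u+z). \tag{11}
$$

To bound $z$ from below, let $\Sigma=\xi_1+\dots+\xi_M$. By Lemma 1, $Mv\ge v^2/u^2\ge1$. Thus
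$$
\mathbb E\Sigma^4\le3(Mv)^2+Mv\le4(Mv)^2,
$$
and Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt{Mv}/2$.

There are at most $M$ weights $\alpha_iP_{i,t}$ in $Z_t$, and they sum to at least $1/2$. Pad them with zeros to length $M$ and average over cyclic shifts. By convexity and $M\le2\rho$,
$$
z\ge\frac{\mathbb E|\Sigma|}{4M}\ge\frac18\sqrt{\frac vM}\ge\frac u{12}.
$$
Since $Z_t$ is centered, (11) now yields
$$
\mathbb E\big[\tfrac12-X_t\big]_+\ge\frac z2-b-\frac1K\ge\frac u{36}.
$$

The law of $X_t$ does not depend on what $a'$ pays. Integrating (10) over $\Delta\in[1/K,1/2]$ gives
$$
\mathbb E\big[\tfrac12-X_t\big]_+\le\frac1K+\frac{2\bar R\ell}K.
$$
Hence $\bar R\ge\rho/(80\ell)$, which proves the theorem in this case.

**Step 3: without weak windows, a noisy action is repeatedly overvalued.** Assume from now on that no window is weak. Below, $c_1,c_2,c_3$ are positive constants depending only on $\psi$.

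If $\psi$ does not vanish on $[-1,1]$, choose $s_0\in(-1,1)$ with $\psi(s_0)>0$, and set $g_0=(1-|s_0|)/2$. Let the $Y_i$ be Bernoulli$(\mu)$, where $\mu=g_0$ if $s_0>0$ and $\mu=1-g_0$ if $s_0<0$. Let $I_i$ indicate the outcome $Y_i=1$ in the first case and $Y_i=0$ in the second. Then $\mathbb P(I_i=1)=g_0$. By convexity,
$$
|X-\mu|\le g_0\quad\Longrightarrow\quad\psi(Y_i-X)\ge\psi(s_0)I_i. \tag{12}
$$
If $\psi$ vanishes on $[-1,1]$, there are no windows at all. In that case take $\mu=g_0=1/2$, and the claims about stretches below are vacuous.

Let $X_t^0$ be the estimate of a terminating action with these rewards. Decompose it as $X_t^0=\mu+Z_t+U_t$, where now
$$
Z_t=\sum_{i\le t}\alpha_iP_{i,t}(Y_i-\mu),\qquad U_t=(1-\alpha_t)U_{t-1}+\beta_t\psi(Y_t-X^0_{t-1}),
$$
and $U_0=q-\mu\ge g_0/2$. In particular, $U_t\ge0$. The squared weights in $Z_t$ sum to at most $K^{-1/10}$. By Hoeffding's inequality, with probability $1-o(1)$,
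$$
|Z_t|\le K^{-1/30}\quad\text{for all }t\le M. \tag{13}
$$

Put $k=\lceil6000\ell/g_0\rceil$ and $\Lambda=k(\ell+1)$. A *stretch* is a union of $k$ consecutive windows. On a stretch, $\sum\alpha_i\le\Lambda$ and $\sum\beta_i\ge6\ell/g_0$. Since $1-e^{-\beta}\ge\beta/2$ on $[0,1]$,
$$
\mathbb P\Big(\sum\beta_iI_i<1\Big)\le e\cdot\exp\Big(-\frac{g_0}2\sum\beta_i\Big)\le eK^{-3}.
$$
So with probability at least $1/2$, (13) holds and every stretch has $\sum\beta_iI_i\ge1$. We work on this event.

We claim that for each stretch there is an index $s$, in it or immediately before it, with
$$
U_s\ge c_1/\Lambda. \tag{14}
$$
If $|X^0_{i-1}-\mu|>g_0$ for some $i$ in the stretch, then (13) and $U\ge0$ give $U_{i-1}\ge g_0/2$. Otherwise, (12) shows that the bias terms in the stretch sum to at least $\psi(s_0)$.

In the latter case, split the stretch into at most $\Lambda+1$ intervals, each with $\sum\alpha_i\le2$. On one of them, the bias terms sum to at least $\psi(s_0)/(\Lambda+1)$. Since $1-\alpha_i\ge e^{-2\alpha_i}$, at least a fraction $e^{-4}$ of this amount remains in $U$ at the end of that interval. This proves (14).

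**Step 4: a corridor makes the overvaluation persistent.** Let $D=\lceil\Lambda^2\rceil=O(\ell^4)$. Place $D$ corridor states with zero rewards before the terminating action of Step 3, and let $a$ enter the first of them. The MDP has $D+2$ states, so it belongs to $\mathcal M_H$ for a suitable $C_\psi$.

Let $X_t^j$ be the estimate $j$ steps before the terminating action, after $t$ traversals. Since $\psi\ge0$,
$$
X_t^j\ge(1-\alpha_t)X_{t-1}^j+\alpha_tX_{t-1}^{j-1}.
$$
Let $N_{i,t}$ be a sum of independent Bernoulli$(\alpha_j)$ variables over $i<j\le t$. These variables are only a device for writing deterministic weights. Unrolling the recursion gives
$$
X_t^D\ge\mathbb P(N_{0,t}<D)\,q+\sum_{i=1}^t\alpha_i\,\mathbb P(N_{i,t}=D-1)\,X^0_{i-1},
$$
and the weights on the right sum to one. By (13),
$$
X_t^D-\mu\ge\frac{g_0}2\,\mathbb P(N_{0,t}<D)+\sum_{i=1}^t\alpha_i\,\mathbb P(N_{i,t}=D-1)\,U_{i-1}-K^{-1/30}. \tag{15}
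$$

Le Cam's theorem [19] states that a sum of independent Bernoulli$(\alpha_j)$ variables is within $\sum\alpha_j^2$, in total variation, of the Poisson law with the same mean. Every mean used below is at most $D+3\Lambda$, so this error is $O(DK^{-1/10})$. Put $\tau_t=\sum_{i\le t}\alpha_i$, and consider two cases for $t\le M$.

- **Case $\tau_t\le D+3\Lambda$.** Since $\Lambda\le\sqrt D$, the Poisson approximation and the central limit theorem bound $\mathbb P(N_{0,t}<D)$ below by a positive constant.
- **Case $\tau_t>D+3\Lambda$.** The interval $[\tau_t-D-3\Lambda,\ \tau_t-D]$ contains the $\tau$-range of a whole stretch. Choose $s$ as in (14) for that stretch. The indices $i>s$ with $\tau_i\le\tau_s+2$ have total step size at least $1$, and each satisfies $U_{i-1}\ge e^{-4}c_1/\Lambda$. For these indices, the mean of $N_{i,t}$ lies in $[D-2,D+3\Lambda]$. The Poisson approximation and Stirling's formula give $\mathbb P(N_{i,t}=D-1)\ge c_2/\Lambda$.

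In both cases, (15) yields
$$
X_t^D\ge\mu+2g\quad\text{for all }t\le M,\qquad\text{where }g=c_3/\ell^4.
$$
We take $c_3$ small enough that $\mu+2g\le1$.

Finally, let $a'$ terminate with reward $\mu+g$. In the deterministic bandit where $a$ pays $\mu+2g$ and $a'$ pays $\mu+g$, action $a$ is played at least $K-\bar R/g\ge M$ times. By (O2), on the event of Step 3 the learner enters the corridor at least $M$ times. The corridor's true value is $\mu$, so each entry costs $g$. Therefore
$$
\bar R\ge\frac{gM}2\ge\frac{c_3\,\rho}{2\log^4K}.\qquad∎
$$
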